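\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\OO}{\Omega_{\mathrm O}}
\allowdisplaybreaks

\begin{document}

\title{The worst obstacles for partially hinged plates\\ and the conversion of bending into torsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Obstacles have been proposed as a remedy against the torsion of partially hinged plates modeling bridge decks. We ask how much harm they can do. For a plate of width $2l$ without obstacles, the largest gap between the long edges under a unit load is of order $l$. We prove that, as $l\to0$, one-sided obstacles can double this value and no more, whereas two-sided obstacles can multiply it by a factor of order $1/l$. More precisely, the supremum of the gap over all obstacles with clearance $\gamma=o(1/l)$ is asymptotic to $\sqrt{\gamma^2+\Lambda^2}-\gamma$, with an explicit constant $\Lambda$. This value is reached by two staggered stops at two thirds of the span. We also determine the limit load and the limit gap function of every nearly extremal configuration.
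\end{abstract}

\section{Introduction}

A narrow rectangular plate, hinged on its two short sides and free on the other two, is by now a standard model for the deck of a bridge, see \cite{FG,Gaz}. Its torsion is measured by the \emph{gap function} \cite{BBG}, the difference between the displacements of the two free edges. The loads which maximize the gap, and the reinforcements which reduce it, were studied in \cite{AG,BBGZ,BF1}. Recently Berchio, Feo and Grimaldi \cite{BFG} proposed to control the gap by \emph{obstacles}, which can be added to an existing structure. They proved that worst loads and best obstacles exist. From an analysis of symmetric obstacles under odd loads, they were led to recommend horizontal guides along the free edges.

An obstacle is a passive device: it can only push the plate towards its rest position. It never increases the largest deflection that a unit load can produce, see Lemma \ref{reaction}, and one might expect a badly placed obstacle to be at worst useless. In this paper we test this expectation by reversing the optimization problem of \cite{BFG}.
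\begin{center}
\emph{Can an obstacle increase the worst-case gap? If so, by how much,\\ and which obstacles are the worst?}
\end{center}

Let the plate have length $\pi$, width $2l$ and Poisson ratio $\sigma$. Without obstacles, the largest gap and the largest deflection under loads of total mass one behave, as $l\to0$, like
\begin{equation}\label{free}
\cG_0\sim\frac{\pi l}{8(1-\sigma)},\qquad \gamma_*\sim\frac{\pi^3}{96(1-\sigma^2)\,l}.
\end{equation}
We consider all obstacles which stay at distance at least $\gamma$ from the rest position, with no restriction on their shape or location. Those which are symmetric about the midline are asymptotically harmless (Remark \ref{symm}). For obstacles lying on one side of the plate, we show that the worst gap is asymptotic to $\max\{1,2-\gamma/\gamma_*\}\,\cG_0$ (Theorem \ref{onesided}). Our main result, Theorem \ref{main}, states that for two-sided obstacles with $\gamma\ll\gamma_*$ the worst gap is asymptotic to
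\begin{equation}\label{Phi}
\Phi(\gamma):=\sqrt{\gamma^2+\Lambda^2}-\gamma,\qquad
\Lambda:=\frac{\sqrt2\,\pi^2}{243\,(1-\sigma)\sqrt{1+\sigma}}
=\frac{16\sqrt6}{243}\,\lim_{l\to0}\sqrt{\gamma_*\,\cG_0}.
\end{equation}
Thus, for bounded $\gamma$, the worst gap does not vanish with the width. It is produced by two point stops on opposite edges, misaligned by a distance comparable to the width, under a load on the midline which would not twist the free plate at all. Theorem \ref{rigid} shows that every nearly extremal configuration deforms the plate by the same mechanism. For the values $l=\pi/150$ and $\sigma=0.2$ used in \cite{BBGZ}, the leading terms are $\Lambda\approx0.066$ and $\cG_0\approx0.010$; we do not estimate the rate of convergence.

Some related phenomena are known. That skew supports couple bending and torsion is classical in structural engineering, see e.g.\ \cite{KB}, and our example is an instance of this effect. It was observed numerically in \cite[Section 6]{BBGZ} that certain trusses increase the gap for particular loads. In a wider sense, these are relatives of the mechanical Braess paradox \cite{CH}. The reduction of a narrow plate to a beam which bends and twists is also known, see \cite{FG,FHMP}; we prove the few estimates that we need. What is new here, as far as we know, is the sharp bound over all obstacles and all loads, with the description of the extremal cases.

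The main difficulty is that the class of obstacles has no compactness. The reactions may have unbounded mass and concentrate into couples, and no comparison principle is available. We retain only the \emph{sign} of the reaction, in the form of a localized energy inequality which passes to the limit $l\to0$. It shows that energy can flow from bending to torsion only at the zeros of the limit deflection. A suitable choice of the localizing weight then reduces the problem to a sharp inequality for cubic splines.

The paper is organized as follows. Section \ref{setting} contains the variational setting and the estimates for narrow plates. In Section \ref{two} we find the worst two-sided obstacles. Section \ref{one} deals with one-sided obstacles and with large clearances.

\section{The obstacle problem for narrow partially hinged plates}\label{setting}

Fix $\sigma\in(0,1)$ and let $\Omega=(0,\pi)\times(-l,l)$. By \cite[Lemma 4.1]{FG}, the space
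$$H^2_*(\Omega):=\{v\in H^2(\Omega):\ v=0\text{ on }\{0,\pi\}\times(-l,l)\}\subset C^0(\overline\Omega)$$
is a Hilbert space for the scalar product
$$(u,v):=\int_\Omega\big[(u_{xx}+\sigma u_{yy})v_{xx}+(u_{yy}+\sigma u_{xx})v_{yy}+2(1-\sigma)u_{xy}v_{xy}\big]\,dxdy .$$
Its norm is given by $\|v\|^2=\int_\Omega Q(v)$, where
$$Q(v):=(1-\sigma^2)v_{xx}^2+(v_{yy}+\sigma v_{xx})^2+2(1-\sigma)v_{xy}^2\ \ge\ (1-\sigma)|D^2v|^2 .$$
We write $\|\cdot\|_p$ for Lebesgue norms. The even and odd parts of $v$ with respect to $y$ are denoted by $v^e$ and $v^o$; they are orthogonal.

Let $\|F\|_{\mathcal M}$ be the total variation of a Radon measure $F$ on $\overline\Omega$, and let $\cF:=\{f:\|f\|_{\mathcal M}\le1\}$ be the class of loads. We define $GF\in H^2_*(\Omega)$ by $(GF,v)=\langle F,v\rangle$ for all $v\in H^2_*(\Omega)$, so that $G_p:=G\delta_p$ is the Green function. Setting $\gamma_*:=\max_pG_p(p)$, we have
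\begin{equation}\label{embed}
\|v\|_\infty\le\sqrt{\gamma_*}\,\|v\|,\qquad \|GF\|\le\sqrt{\gamma_*}\,\|F\|_{\mathcal M}.
\end{equation}
In particular, $\gamma_*$ is the largest deflection of the free plate under loads in $\cF$.

As in \cite[Section 4]{BFG}, an obstacle is a triple $\Psi=(\OO,\psi_-,\psi_+)$, where $\OO\subset\overline\Omega$ is closed and nonempty and $\psi_\pm\in C^0(\OO)$. We also allow $\psi_-\equiv-\infty$, and then we call $\Psi$ \emph{one-sided}. For $\gamma>0$, let $\cO(\gamma)$ be the class of obstacles with \emph{clearance} $\gamma$, namely with $\psi_-\le-\gamma$ and $\psi_+\ge\gamma$. Let $\cO_1(\gamma)$ be the subclass of the one-sided ones. A function $\varphi\in H^2_*(\Omega)$ is admissible if $\psi_-\le\varphi\le\psi_+$ in $\OO$. The displacement $u=u_{f,\Psi}$ is the unique admissible function such that
\begin{equation}\label{VI}
(u,\varphi-u)\ge\langle f,\varphi-u\rangle\qquad\text{for all admissible }\varphi .
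\end{equation}
Its gap function and its maximal gap are
$$\cG_{f,\Psi}(x):=u(x,l)-u(x,-l),\qquad \cG^\infty_{f,\Psi}:=\max_{[0,\pi]}|\cG_{f,\Psi}| .$$
We study the quantities
\begin{equation}\label{W}
\cW(l,\gamma):=\sup_{\Psi\in\cO(\gamma)}\ \sup_{f\in\cF}\ \cG^\infty_{f,\Psi},\qquad
\cW_1(l,\gamma):=\sup_{\Psi\in\cO_1(\gamma)}\ \sup_{f\in\cF}\ \cG^\infty_{f,\Psi},
\end{equation}
and compare them with $\cG_0=\cG_0(l)$, the supremum over $f\in\cF$ of the maximal gap of $Gf$. Obstacles with $|\psi_\pm|>\gamma_*$ are never touched, so $\cG_0\le\cW_1\le\cW$.

We first rewrite \eqref{VI} in terms of the reaction of the obstacle.

\begin{lem}\label{reaction}
Let $f\in\cF$ and $\Psi\in\cO(\gamma)$. An admissible function $u$ solves \eqref{VI} if and only if $u=G(f-\mu)$, where $\mu=\mu_+-\mu_-$ and $\mu_\pm$ are finite nonnegative measures supported in the contact sets $\Omega_\pm:=\{p\in\OO:u(p)=\psi_\pm(p)\}$. In this case
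\begin{equation}\label{energy}
\|u\|^2+\int|u|\,d|\mu|=\langle f,u\rangle\le\|u\|_\infty\le\gamma_*,\qquad \|\mu\|_{\mathcal M}\le\gamma_*/\gamma .
\end{equation}
\end{lem}

\begin{proof}
If $u=G(f-\mu)$ with $\mu$ as above, then $\langle\mu,\varphi-u\rangle\le0$ for all admissible $\varphi$, and this is \eqref{VI}.

Conversely, let $u$ solve \eqref{VI} and set $L(\phi):=\langle f,\phi\rangle-(u,\phi)$. The sets $\Omega_\pm$ are compact and $\pm u\ge\gamma$ on them. Let $\phi\in H^2_*(\Omega)$ satisfy $\pm\phi\ge0$ on $\Omega_\pm$ and let $\varepsilon>0$. Then $u-t(\phi+\varepsilon u)$ is admissible for small $t>0$. Hence $L(\phi+\varepsilon u)\ge0$ and, in the limit, $L(\phi)\ge0$. So $L$ induces a positive functional on the space of the restrictions of $(\operatorname{sgn}u)\phi$ to $\Omega_+\cup\Omega_-$. This space contains the strictly positive function $|u|$, and the Hahn--Banach and Riesz theorems provide $\mu$.

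Testing $u=G(f-\mu)$ with $u$ gives the identity in \eqref{energy}. The bounds follow from \eqref{embed} and from $|u|\ge\gamma$ on the support of $\mu$.
\end{proof}

\subsection{Bending and twist}

From now on $C$ denotes constants which depend only on $\sigma$ and on fixed test functions. In all estimates involving $C$ we assume $l\le1$. We set
$$A:=2(1-\sigma^2),\qquad B:=4(1-\sigma),\qquad V:=H^2(0,\pi)\cap H^1_0(0,\pi),$$
and
$$K_x(\xi):=\frac{\min\{x,\xi\}\,(\pi-\max\{x,\xi\})}{\pi},\qquad k(x):=K_x(x)\le\frac\pi4 .$$
For $w\in V$ and $\theta\in H^1_0(0,\pi)$ there holds
\begin{equation}\label{K}
w(x)=-\int_0^\pi K_xw'',\quad \theta(x)=\int_0^\pi K_x'\theta',\quad
\|K_x\|_2^2=\frac\pi3k(x)^2\le\frac{\pi^3}{48},\quad \|K_x'\|_2^2=k(x).
\end{equation}
To $v\in H^2_*(\Omega)$ we associate three functions of $x$:
$$w[v]:=\frac12\int_{-l}^lv\,dy,\qquad \theta[v]:=\frac{v(\cdot,l)-v(\cdot,-l)}2,\qquad \nu[v]:=\int_{-l}^l(v_{yy}+\sigma v_{xx})\,dy .$$
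Then $w[v]\in V$, $\theta[v]=\theta[v^o]\in H^1_0(0,\pi)$ and $\|\nu[v]\|_2^2\le2l\|v\|^2$. Let $\mathcal T$ be the space of all $\varphi\in C^\infty([0,\pi])$ with $\varphi=\varphi''=0$ at $0$ and $\pi$. It is dense in $V$ and in $H^1_0(0,\pi)$. For $\varphi\in\mathcal T$ we put $\widehat\varphi:=\varphi-\frac\sigma2y^2\varphi''\in H^2_*(\Omega)$.

\begin{lem}\label{reduction}
Let $v\in H^2_*(\Omega)$, $w=w[v]$ and $\theta=\theta[v]$. Then
\begin{gather}
A(w'')^2+B(\theta')^2\le l\int_{-l}^lQ(v)\,dy\quad\text{a.e. in }(0,\pi),\label{coerc}\\
\Big\|v-\frac wl-\frac yl\,\theta\Big\|_\infty+\Big\|v-\frac wl\Big\|_2+\Big\|v_x-\frac{w'}l\Big\|_2+\Big\|v_y-\frac\theta l\Big\|_2\le Cl\|v\|,\label{approx}\\
\|v\|_\infty\le\Big(\sqrt{\frac{\pi^3}{48Al}}+C\sqrt l\Big)\|v\|,\qquad
\|v^o\|_\infty\le\Big(\sqrt{\frac{\pi l}{4B}}+Cl\Big)\|v^o\|,\label{sup}
\end{gather}
where the norms are taken over $\Omega$. Moreover, for every $\varphi\in\mathcal T$,
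\begin{align}
(v,\widehat\varphi)&=A\int_0^\pi w''\varphi''+O(l^{3/2}\|v\|),\label{t1}\\
(v,y\varphi)&=B\int_0^\pi\theta'\varphi'+O(l^{3/2}\|v^o\|),\label{t2}\\
(v,\tfrac12y^2\varphi)&=\int_0^\pi\nu[v]\,\varphi+O(l^{3/2}\|v\|).\label{t3}
\end{align}
\end{lem}

\begin{proof}
Since $2w''=\int v_{xx}\,dy$ and $2\theta'=\int v_{xy}\,dy$, the Cauchy--Schwarz inequality gives \eqref{coerc}.

Each segment $\{x\}\times[-l,l]$ lies in a closed square $S\subset\overline\Omega$ of side $2l$. On this segment, $v-w/l-y\theta/l$ is bounded by $3\|v\|_{L^\infty(S)}$, and it does not change if an affine function is subtracted from $v$. By the Sobolev and Poincar\'e inequalities and by scaling, the distance in $L^\infty(S)$ between $v$ and the affine functions is at most $Cl\|D^2v\|_{L^2(S)}$. This bounds the first term in \eqref{approx}. Together with \eqref{K} and \eqref{coerc}, it also bounds the second term and gives \eqref{sup}. The last two terms in \eqref{approx} are bounded by the Poincar\'e inequality in $y$, because $w'/l$ and $\theta/l$ are the means of $v_x$ and $v_y$.

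Finally, up to errors which are uniformly $O(l)$, the derivatives $(\partial_{xx},\partial_{xy},\partial_{yy})$ of the three test functions are $(\varphi'',0,-\sigma\varphi'')$, $(0,\varphi',0)$ and $(0,0,\varphi)$. Since $(v,y\varphi)=(v^o,y\varphi)$, formulas \eqref{t1}--\eqref{t3} follow.
\end{proof}

Let $X:=V\times H^1_0(0,\pi)$, with the squared norm $A\|w''\|_2^2+B\|\theta'\|_2^2$, and let $l\to0$ along a sequence. We say that the functions $v_l\in H^2_*(\Omega)$ have \emph{profile} $(w,\theta)$ if $l\|v_l\|^2$ is bounded and $(w[v_l],\theta[v_l])\rightharpoonup(w,\theta)$ in $X$. By Lemma \ref{reduction}, if $l\|v_l\|^2$ is bounded then a subsequence has a profile, and along it
\begin{equation}\label{conv}
w[v_l]\to w\ \text{ in }C^1([0,\pi]),\qquad \theta[v_l]\to\theta\ \text{ in }C^0([0,\pi]),\qquad \|lv_l-w\|_\infty\to0 .
\end{equation}
We say that the measures $F_l$ have \emph{limit} $F\in X'$ if $l\|GF_l\|^2$ is bounded and $l\langle F_l,v_l\rangle\to F(w,\theta)$ whenever $v_l$ has profile $(w,\theta)$, also along subsequences. For instance, if the abscissa of $p_l$ tends to $\xi$, then $\delta_{p_l}$ has limit $(w,\theta)\mapsto w(\xi)$, by \eqref{sup} and \eqref{conv}.

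\begin{lem}\label{limit}
If $F_l$ has limit $F$, then $GF_l$ has as profile the Riesz representative of $F$ in $X$. In particular, if the abscissas of $p_l$ and $q_l$ tend to $\pi/2$, then
\begin{equation}\label{gstar}
\lim_{l\to0}\,l\,G_{p_l}(q_l)=\lim_{l\to0}\,l\gamma_*=\frac{\pi^3}{48A}.
\end{equation}
\end{lem}

\begin{proof}
Let $(w,\theta)$ be the profile of a subsequence of $GF_l$ and let $\varphi,\phi\in\mathcal T$. The functions $v_l=(\widehat\varphi+y\phi)/l$ have profile $(\varphi,\phi)$. By \eqref{t1} and \eqref{t2}, the identity $l(GF_l,v_l)=l\langle F_l,v_l\rangle$ becomes in the limit $A\int w''\varphi''+B\int\theta'\phi'=F(\varphi,\phi)$. This proves the first claim.

For $F_l=\delta_{p_l}$ we find $Aw''=-K_{\pi/2}$, hence $Aw(\pi/2)=\pi^3/48$. This gives the first limit in \eqref{gstar} and the lower bound for $\gamma_*$. The upper bound follows from \eqref{sup}.
\end{proof}

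\subsection{The gap function of the free plate}

Let $\Gamma_x:=\frac12(G_{(x,l)}-G_{(x,-l)})$. This function is odd in the second variable, and
\begin{equation}\label{repr}
\theta[GF](x)=\langle F,\Gamma_x\rangle .
\end{equation}
Reactions may be very large near the short edges, so we need estimates for $\Gamma_x$ which remain accurate there. We use the Fourier expansion of the Green function, see \cite[Proposition 5.1]{BBGZ} and \cite[Theorem 2.1]{BF2}. As in \cite{BF2}, the key point is a monotonicity property of the coefficients.

\begin{lem}\label{kernel}
For all $x\in[0,\pi]$ and $(\xi,\eta)\in\overline\Omega$ we have
\begin{equation}\label{G1}
B\,|\Gamma_x(\xi,\eta)|\le2l\,K_x(\xi).
\end{equation}
Moreover, for every $\varepsilon>0$, uniformly for $x\in[\varepsilon,\pi-\varepsilon]$ and $(\xi,\eta)\in\overline\Omega$,
\begin{equation}\label{G2}
B\,\Gamma_x(\xi,\eta)=\big(\eta+o(l)\big)K_x(\xi)\qquad\text{as }l\to0 .
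\end{equation}
\end{lem}

\begin{proof}
Separation of variables gives $\Gamma_x(\xi,\eta)=\frac2\pi\sum_{m\ge1}V_m(\eta)\sin(mx)\sin(m\xi)$, where $V_m$ is the odd solution of
$$V_m''''-2m^2V_m''+m^4V_m=0,\qquad V_m''(l)=\sigma m^2V_m(l),\qquad (2-\sigma)m^2V_m'(l)-V_m'''(l)=\tfrac12 .$$
With $r=ml$, one checks that
$$V_m(\eta)=\frac{\big(2\sinh r+(1-\sigma)r\cosh r\big)\sinh(m\eta)-(1-\sigma)\,m\eta\,\sinh r\cosh(m\eta)}{2(1-\sigma)m^3\big[(3+\sigma)\sinh r\cosh r+(1-\sigma)r\big]} .$$
By oddness we may assume that $\eta=tl$ with $0<t\le1$. Set
$$c(r):=r\coth r,\qquad j(r):=2c(r)-rc'(r)=c(r)+\frac{r^2}{\sinh^2r},\qquad E:=c(r)-c(tr).$$
Then
$$V_m(tl)=\frac{l}{Bm^2}\,\Theta(ml,t),\qquad
\Theta(r,t):=\frac{2\,\frac{\sinh(tr)}{\sinh r}\,\big(2+(1-\sigma)E\big)}{2(1+\sigma)c(r)+(1-\sigma)j(r)} .$$
The function $c'(r)/r=\sum_{n\ge1}4\pi^2n^2/(r^2+\pi^2n^2)^2$ is positive and decreasing. Since $j'=-r^2(c'/r)'$, both $c$ and $j$ are increasing. Hence the denominator of $\Theta$ increases to $+\infty$, $E\ge0$, and $r\partial_rE=2E-j(r)+j(tr)\le2E$. The logarithmic derivative of the numerator, multiplied by $r$, is therefore
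$$-E+\frac{(1-\sigma)\,r\partial_rE}{2+(1-\sigma)E}\le0 .$$
So $\Theta(\cdot,t)$ decreases to $0$. Also, $\Theta(r,t)\to t$ as $r\to0$, uniformly in $t$. Summing by parts, we get
\begin{equation}\label{abel}
B\,\Gamma_x(\xi,tl)=l\sum_{n\ge1}a_nK^n_x(\xi),\qquad K^n_x(\xi):=\frac2\pi\sum_{m=1}^n\frac{\sin(mx)\sin(m\xi)}{m^2},
\end{equation}
where $a_n:=\Theta(nl,t)-\Theta((n+1)l,t)\ge0$ and $\sum a_n\le t$. As $l\to0$, each $a_n$ tends to $0$ and $\sum a_n\to t$, uniformly in $t$.

By symmetry about $\pi/2$ we may assume that $x+\xi\le\pi$. With $s_n(\rho):=\sum_{m\le n}\sin(m\rho)/m$,
$$K^n_x(\xi)=\frac1\pi\int_{|x-\xi|}^{x+\xi}s_n(\rho)\,d\rho,\qquad K_x(\xi)=\frac1\pi\int_{|x-\xi|}^{x+\xi}\frac{\pi-\rho}2\,d\rho .$$
The inequalities of Fej\'er--Jackson \cite{J} and Tur\'an \cite{T}, see also \cite{AK}, state that $0<s_n(\rho)<\pi-\rho$ for $0<\rho<\pi$ and $n\ge1$. Hence $0\le K^n_x\le2K_x$, and \eqref{G1} follows from \eqref{abel}.

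To deduce \eqref{G2} from \eqref{abel}, it suffices to show that $K_x^n(\xi)/K_x(\xi)\to1$ uniformly for $x\in[\varepsilon,\pi-\varepsilon]$ and $0<\xi\le\pi-x$. For $\xi\ge\varepsilon/2$ this holds because $K_x(\xi)$ is bounded away from zero and the series converges uniformly. For $\xi<\varepsilon/2$ it holds because $K_x(\xi)\ge\varepsilon\xi/\pi$ and $s_n(\rho)\to(\pi-\rho)/2$ uniformly in $[\varepsilon/2,\pi]$.
\end{proof}

By \eqref{repr} and Lemma \ref{kernel},
\begin{equation}\label{G0}
\cG_0=2\max_{x,\,p}|\Gamma_x(p)|=(1+o(1))\,\frac{\pi l}{2B}.
\end{equation}
Together with \eqref{gstar}, this proves \eqref{free}.

\begin{rem}\label{symm}
Suppose that $\OO$ and $\psi_\pm$ are symmetric in $y$. As observed in \cite[Section 4]{BFG}, $u^e$ is then admissible. Using it in \eqref{VI} we get $\|u^o\|^2\le\|u^o\|_\infty$. By \eqref{sup} and \eqref{G0}, $\cG^\infty_{f,\Psi}\le2\|u^o\|_\infty\le(1+o(1))\cG_0$ for all $f\in\cF$. So the effects described below are due to the lack of symmetry.
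\end{rem}

\section{A worst-case problem for two-sided obstacles}\label{two}

Recall the definition \eqref{Phi} of $\Phi$ and $\Lambda$. We shall use that
\begin{equation}\label{consts}
\Lambda=\frac{4\pi^2}{243\sqrt{AB}},\qquad \Phi(\gamma)^2+2\gamma\,\Phi(\gamma)=\Lambda^2,\qquad \frac{C^{-1}}{1+\gamma}\le\Phi(\gamma)\le\frac{C}{1+\gamma},
\end{equation}
and we set
$$z_0:=\frac{2\pi}3,\qquad \xi_0:=\frac{2\pi}{3\sqrt3},\qquad \tau_0:=\sqrt{\frac{3A}{B}}=\sqrt{\frac{3(1+\sigma)}2}.$$

\begin{thm}\label{main}
\emph{(i)} There exist $l_0,C>0$, depending only on $\sigma$, such that
$$\frac1C\Big(l+\frac1{1+\gamma}\Big)\le\cW(l,\gamma)\le C\Big(l+\frac1{1+\gamma}\Big)\qquad\text{for all }l\le l_0\text{ and }\gamma>0 .$$
\emph{(ii)} Let $l\to0$ and let $\gamma=\gamma_l>0$ satisfy $l\gamma\to0$. Then
$$\cW(l,\gamma)=(1+o(1))\big(\sqrt{\gamma^2+\Lambda^2}-\gamma\big).$$
This value is asymptotically attained by the load $f=\delta_{(\xi_0,0)}$ and the two stops
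$$\OO=\{(z_0-\tau l,-l),\ (z_0+\tau l,l)\},\qquad\psi_\pm\equiv\pm\gamma,\qquad \tau=\tau_0\Lambda/\Phi(\gamma).$$
\end{thm}

The next statement describes all nearly extremal configurations. We denote by $\overline f$ the image of the measure $f$ under the projection $(x,y)\mapsto x$.

\begin{thm}\label{rigid}
Let $l\to0$ along a sequence, with $l\gamma_l\to0$. Let $f_l\in\cF$ and $\Psi_l\in\cO(\gamma_l)$ satisfy $\cG^\infty_{f_l,\Psi_l}/\cW(l,\gamma_l)\to1$, and let $u_l$ be the displacement. Up to a subsequence, to the reflections $x\mapsto\pi-x$ and $y\mapsto-y$, and to a change of sign of $(f_l,u_l)$, the following hold:
\begin{itemize}
\item[(i)] $\overline f_l\rightharpoonup\delta_{\xi_0}$ weakly*;
\item[(ii)] $\cG_{f_l,\Psi_l}/\Phi(\gamma_l)$ converges uniformly to the tent function $K_{z_0}/k(z_0)$;
\item[(iii)] $lu_l$ converges uniformly to a function of $x$ whose only zero in $(0,\pi)$ is $z_0$. Moreover $\Phi(\gamma_l)$ has a limit $\Phi_\infty$, and there are $z_l\to z_0$ such that
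$$u_l(z_l+lx,\,ly)\to\frac12\Big(\Phi_\infty\,y-\frac{\Lambda}{\tau_0}\,x\Big)\qquad\text{locally uniformly in }\mathbb R\times[-1,1].$$
\end{itemize}
\end{thm}

For $\gamma_l\to0$ we have $\Phi_\infty=\Lambda$. Then (iii) says that the plate pivots about a line making the angle $\arctan\tau_0$ with the cross-section, about $53^\circ$ when $\sigma=0.2$.

We prove the lower bound in Section \ref{stops}. In Section \ref{beam} we solve an extremal problem in one dimension, to which the upper bound is reduced in Section \ref{proofs}.

\subsection{Two staggered stops}\label{stops}

For $z\in(0,\pi)$ we define $h_z\in V$ by
$$h_z(x):=\frac{x(z^2-x^2)}{2z^2}\ \text{ in }[0,z],\qquad
h_z(x):=-\frac{(\pi-x)\big((\pi-z)^2-(\pi-x)^2\big)}{2(\pi-z)^2}\ \text{ in }[z,\pi].$$
Then $h_z(z)=0$, $h_z'(z)=-1$ and $\max_{[0,z]}h_z=h_z(z/\sqrt3)=z/(3\sqrt3)$. Integrating by parts, we find
\begin{equation}\label{hz}
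\int_0^\pi w''h_z''=-\frac{3w'(z)}{k(z)}\qquad\text{for all }w\in V\text{ with }w(z)=0 .
\end{equation}
In particular $\|h_z''\|_2^2=3/k(z)$. For $0<\xi<z$ we set $s(\xi,z):=k(z)h_z(\xi)/(3A)$, and we note that
\begin{equation}\label{s0}
s(\xi_0,z_0)=\frac{4\pi^2}{243\sqrt3\,A}=\frac{\Lambda}{\tau_0}.
\end{equation}
The following formula also shows that the amplification requires no fine tuning.

\begin{prop}\label{stagger}
Fix $0<\xi<z<\pi$ and let $s=s(\xi,z)$. Let $l\to0$ and let $\gamma,\tau>0$ depend on $l$ in such a way that
$$\liminf\tau>0,\qquad l\tau\to0,\qquad\limsup\gamma/\tau<s .$$
Take $f=\delta_{(\xi,0)}$, $\OO=\{(z-\tau l,-l),(z+\tau l,l)\}$ and $\psi_\pm\equiv\pm\gamma$. Then
$$\cG_{f,\Psi}(z)=(1+o(1))\,\frac{2(s\tau-\gamma)}{1+\tau^2/\tau_0^2}.$$
\end{prop}

\begin{proof}
Arguing along subsequences, we may assume that $1/\tau\to\beta\in[0,\infty)$ and $\gamma/\tau\to e<s$. Set $d=\tau l$, $P_1=(z-d,-l)$, $P_2=(z+d,l)$ and
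$$S_l:=\frac{\delta_{P_1}+\delta_{P_2}}2,\qquad D_l:=\frac{\delta_{P_1}-\delta_{P_2}}{2d}.$$
By \eqref{approx}, for every $v\in H^2_*(\Omega)$,
$$l\langle D_l,v\rangle=\frac{w[v](z-d)-w[v](z+d)}{2d}-\frac{\theta[v](z-d)+\theta[v](z+d)}{2\tau}+O\Big(\frac{l\|v\|}{\tau}\Big).$$
By \eqref{coerc} the right-hand side is $O(\sqrt l\|v\|)$, so $l\|GD_l\|^2$ is bounded. By \eqref{conv}, $D_l$ has limit $(w,\theta)\mapsto-w'(z)-\beta\theta(z)$. The limits of $S_l$ and $f$ are $w(z)$ and $w(\xi)$.

We look for $u=G(f-\lambda_lS_l-m_lD_l)$ with $u(P_1)=\gamma$ and $u(P_2)=-\gamma$, that is,
$$l\langle S_l,u\rangle=0,\qquad l\langle D_l,u\rangle=\gamma/\tau .$$
This is a linear system for $(\lambda_l,m_l)$. By Lemma \ref{limit} its data converge, and its matrix tends to the Gram matrix of two independent elements of $X'$. Hence it is solvable for small $l$, and $(\lambda_l,m_l)$ has a limit $(\lambda,m)$. The profile $(w,\theta)$ of $u$ satisfies $w(z)=0$, $-w'(z)-\beta\theta(z)=e$ and
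$$A\int_0^\pi w''\varphi''+B\int_0^\pi\theta'\phi'=\varphi(\xi)-\lambda\varphi(z)+m\big(\varphi'(z)+\beta\phi(z)\big)\qquad\forall(\varphi,\phi)\in X .$$
Testing with $(h_z,0)$ and $(0,K_z)$, and using \eqref{hz} and \eqref{K}, we get $-w'(z)=s-mk(z)/(3A)$ and $\theta(z)=m\beta k(z)/B$. Therefore
\begin{equation}\label{m}
\frac{m\,k(z)}{B}=\frac{s-e}{\tau_0^{-2}+\beta^2}>0 .
\end{equation}

Now $\lambda_lS_l+m_lD_l=R_1\delta_{P_1}-R_2\delta_{P_2}$, where $R_{1,2}=\frac{m_l}{2d}\pm\frac{\lambda_l}2$. Since $m>0$ and $d\to0$, both $R_1$ and $R_2$ are positive for small $l$. By Lemma \ref{reaction}, $u=u_{f,\Psi}$. Finally, \eqref{repr} and \eqref{G2} give
$$\cG_{f,\Psi}(z)=2R_1\Gamma_z(z-d,l)+2R_2\Gamma_z(z+d,l)=(1+o(1))\,\frac{2m\,k(z)}{B\tau},$$
and the claim follows from \eqref{m}.
\end{proof}

\subsection{An extremal problem for the beam}\label{beam}

The constant $\Lambda$ comes from the following inequality for functions which are cubic between two zeros.

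\begin{lem}\label{spline}
Let $0\le a<b\le z<\pi$ and $h\in V\setminus\{0\}$. Assume that $h(a)=h(b)=0$, that $h$ is a polynomial of degree at most three in $[a,b]$, and that $|h|$ attains its maximum in $[a,b]$. If $a=0$, assume also that $h'(0)=0$ or $h''(0)=0$. Then
$$k(z)\,\|h\|_\infty^2\le\Big(\frac{4\pi^2}{243}\Big)^2\|h''\|_2^2 .$$
Equality implies that $z=z_0$ and that $h$ is a multiple of $h_{z_0}$.
\end{lem}

\begin{proof}
Set $p=|h'(a)|$, $q=|h'(b)|$ and $L=b-a$. We shall use that $x^2(\pi-x)\le4\pi^3/27$ in $[0,\pi]$, with equality only at $z_0$.

\smallskip
\emph{Case 1: $a=0$ and $h''(0)=0$.} Then $h=\pm qh_b$ in $[0,b]$, so $\|h\|_\infty=qb/(3\sqrt3)$. By \eqref{hz} and the Cauchy--Schwarz inequality, $\|h''\|_2^2\ge3q^2/k(b)$, with equality only for multiples of $h_b$. Let $\bar b=\max\{b,\pi/2\}$. Then $k(z)\le k(\bar b)$ and $b^2k(b)\le\bar b^2k(\bar b)$, whence
$$\frac{k(z)\|h\|_\infty^2}{\|h''\|_2^2}\le\frac{k(z)\,b^2k(b)}{81}\le\Big(\frac{\bar b\,k(\bar b)}9\Big)^2\le\Big(\frac{4\pi^2}{243}\Big)^2 .$$
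Equality forces $b=\bar b=z_0$, then $z=z_0$, and $h=\pm qh_{z_0}$.

\smallskip
\emph{Case 2: $a>0$, or $a=0$ and $p=0$.} For $0\le r\le1$ we have
$$h(a+rL)=L\big[h'(a)\,r(1-r)^2-h'(b)\,r^2(1-r)\big],$$
so $\|h\|_\infty\le\frac4{27}L(p+q)$. From $(\pi-b)h'(b)=-\int_b^\pi(\pi-x)h''$ we get $\int_b^\pi(h'')^2\ge3q^2/(\pi-b)$. In the same way $\int_0^a(h'')^2\ge3p^2/a$ if $a>0$. Since $h''\not\equiv0$ in $(a,b)$, the Cauchy--Schwarz inequality yields $\|h''\|_2^2>3(p+q)^2/(\pi-L)$. Hence
\[\frac{k(z)\|h\|_\infty^2}{\|h''\|_2^2}<\frac\pi4\cdot\frac{16}{729}\cdot\frac{L^2(\pi-L)}3\le\Big(\frac{4\pi^2}{243}\Big)^2 .\qedhere\]
\end{proof}

We call \emph{nodal intervals} of $w\in V$ the connected components of $\{w\ne0\}$. There may be infinitely many of them.

\begin{prop}\label{oneD}
Let $w\in V$, $g\in H^1_0(0,\pi)$, $\kappa>0$, and let $F$ be a measure on $[0,\pi]$ of total variation at most one. Assume that $g$ is affine on every nodal interval of $w$, and that
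\begin{equation}\label{local}
A\int_0^\pi w''(\chi w)''+\kappa\int_0^\pi g'(\chi g)'\le\int\chi w\,dF\qquad\text{for all }\chi\in H^2(0,\pi),\ \chi\ge0 .
\end{equation}
Then
$$\kappa\|g\|_\infty^2\le B\Lambda^2/4 .$$
If equality holds then, up to the reflection $x\mapsto\pi-x$ and to changes of sign of $g$ and of $(w,F)$,
$$g=\|g\|_\infty\frac{K_{z_0}}{k(z_0)},\qquad F=\delta_{\xi_0},\qquad\{w=0\}=\{0,z_0,\pi\},\qquad w'(z_0)=-\frac{\Lambda}{2\tau_0}.$$
\end{prop}

\begin{proof}
We may assume that $g\not\equiv0$. Since $g$ is affine on the nodal intervals, $|g|$ attains its maximum at some $z\in(0,\pi)$ with $w(z)=0$. The idea is to take $\chi=h/w$ in \eqref{local}, where $h$ is a cubic spline which interpolates $w$ at its zeros.

\smallskip
\emph{Step 1: the spline.} Let $I=(a,b)$ be a nodal interval. We call an endpoint $e$ of $I$ \emph{hinged} if $e\in\{0,\pi\}$ and $w'(e)\ne0$. Since $z\notin I$, at most one endpoint is hinged. Let $h_I$ be the polynomial of degree at most three which vanishes at $a$ and $b$ and satisfies, at each endpoint $e$,
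$$h_I''(e)=0\ \text{ if $e$ is hinged},\qquad h_I'(e)=w'(e)\ \text{ otherwise}.$$
If $w>0$ in $I$, then $w'(a)\ge0\ge w'(b)$, and the explicit formulas in the proof of Lemma \ref{spline} show that $h_I\ge0$ in $I$. The case $w<0$ is symmetric. Thus
\begin{equation}\label{sign}
h_I/w\ge0\quad\text{in }I .
\end{equation}
Let $v_I:=w-h_I$ in $I$ and $v_I:=0$ elsewhere. Then $v_I\in V$, and two integrations by parts give the usual orthogonality relation of cubic splines, $\int_Ih_I''v_I''=0$. Hence $\int w''v_I''=\|v_I''\|_2^2\le\int_I(w'')^2$, and $\sum_Iv_I$ converges in $V$. The function $h:=w-\sum_Iv_I\in V$ equals $h_I$ in each $I$, vanishes on $\{w=0\}$, and satisfies
\begin{equation}\label{orth}
\int_0^\pi w''h''=\|h''\|_2^2 .
\end{equation}

\emph{Step 2: the weights.} Fix $I$. For each endpoint $e$, let $c_e:=v_I'(e)/w'(e)$ if $e$ is hinged and $c_e:=0$ otherwise. By \eqref{sign}, we have $c_e\le1$, and $v_I/w\le1$ in $I$. Let $\rho$ be a smooth function with $0\le\rho\le1$, $\rho=1$ in $[0,1]$ and $\rho=0$ in $[2,\infty)$. For large $n$, define
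$$\omega_{I,n}:=\frac{v_I}{w}+\sum_{e\in\{a,b\}}\rho(n|x-e|)\Big(c_e-\frac{v_I}w\Big)\ \text{ in }I,\qquad\omega_{I,n}:=0\ \text{ in }(0,\pi)\setminus I .$$
Then $\omega_{I,n}\in H^2(0,\pi)$ and $\omega_{I,n}\le1$. The $H^2$ function $c_ew-v_I$ vanishes at $e$ together with its derivative. So it is $o(|x-e|^{3/2})$ and its derivative is $o(|x-e|^{1/2})$. It follows that $\omega_{I,n}w\to v_I$ in $V$ as $n\to\infty$. Moreover $\omega_{I,n}g\in H^1_0(I)$, because $g(0)=g(\pi)=0$. Since $g'$ is constant in $I$, we get $\int g'(\omega_{I,n}g)'=0$.

We now use \eqref{local} with $\chi=1-\sum_I\omega_{I,n}\ge0$, where the sum runs over finitely many nodal intervals. We let $n\to\infty$ and then exhaust the family of nodal intervals. By \eqref{orth} we obtain
\begin{equation}\label{key}
A\|h''\|_2^2+\kappa\|g'\|_2^2\le\int h\,dF\le\|h\|_\infty .
\end{equation}

\emph{Step 3: conclusion.} By \eqref{key}, $h\not\equiv0$. So $|h|$ attains its maximum in a nodal interval $(a,b)$, and after a reflection we may assume that $b\le z$. By \eqref{K}, \eqref{key}, the arithmetic-geometric mean inequality and Lemma \ref{spline},
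$$\kappa\|g\|_\infty^2\le k(z)\,\kappa\|g'\|_2^2\le k(z)\big(\|h\|_\infty-A\|h''\|_2^2\big)\le\frac{k(z)\|h\|_\infty^2}{4A\|h''\|_2^2}\le\frac1{4A}\Big(\frac{4\pi^2}{243}\Big)^2=\frac{B\Lambda^2}4 .$$

Suppose that all these inequalities are equalities. The last one gives $z=z_0$ and, up to a sign, $h=qh_{z_0}$ with $q>0$. As $h$ vanishes on $\{w=0\}$, this set is $\{0,z_0,\pi\}$, and $w'(z_0)=-q$. The first one shows that $g$ is a multiple of $K_{z_0}$. The second gives $\int h\,dF=\|h\|_\infty$, hence $F=\delta_{\xi_0}$, since $|h_{z_0}|$ is maximal only at $\xi_0$. The third gives $\|h\|_\infty=2A\|h''\|_2^2$, that is, $q=s(\xi_0,z_0)/2$. We conclude by \eqref{s0}.
\end{proof}

\subsection{From the plate to the beam}\label{proofs}

We start with an a priori bound. Let $u=u_{f,\Psi}$, with $f\in\cF$ and $\Psi\in\cO(\gamma)$. By \eqref{energy} and \eqref{sup}, we have $l\|u\|^2\le C$ and $\|\mu\|_{\mathcal M}\le C/(l\gamma)$. Moreover
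$$\|u^o\|^2=\langle f-\mu,u^o\rangle\le C\sqrt l\,(1+\|\mu\|_{\mathcal M})\|u^o\| .$$
With \eqref{coerc}, this gives
\begin{equation}\label{apriori}
\|\cG_{f,\Psi}\|_{H^1(0,\pi)}\le C\sqrt l\,\|u^o\|\le C\min\Big\{1,\ l+\frac1\gamma\Big\}.
\end{equation}

\begin{prop}\label{compact}
Let $l\to0$ along a sequence, with $l\gamma_l\to0$. Let $f_l\in\cF$, $\Psi_l\in\cO(\gamma_l)$ and $u_l=u_{f_l,\Psi_l}$. Along a subsequence, $u_l$ has a profile $(w,\theta)$ and
$$\overline f_l\rightharpoonup F\ \text{ weakly*},\qquad\Phi(\gamma_l)\to\Phi_\infty,\qquad g_l:=\frac{\cG_{f_l,\Psi_l}}{\Phi(\gamma_l)}\rightharpoonup g\ \text{ in }H^1_0(0,\pi).$$
If $t:=\|g\|_\infty>0$, then $(w,g,F)$ satisfies the assumptions of Proposition \ref{oneD} with
$$\kappa=\frac{B\Lambda^2}4\Big(\alpha+\frac{1-\alpha}t\Big),\qquad\alpha:=\frac{\Phi_\infty^2}{\Lambda^2}\in[0,1].$$
\end{prop}

\begin{proof}
Write $\Phi_l=\Phi(\gamma_l)$, $w_l=w[u_l]$, $\theta_l=\theta[u_l]=\Phi_lg_l/2$ and $\nu_l=\nu[u_l]$, and let $\mu_l$ be the reaction. Since $l\gamma_l\to0$, \eqref{consts} and \eqref{apriori} give $l/\Phi_l\to0$ and $\sqrt l\,\|u_l^o\|\le C\Phi_l$, and $g_l$ is bounded in $H^1_0(0,\pi)$. So the subsequence exists, and $\theta=\Phi_\infty g/2$. We may also assume that $\nu_l\rightharpoonup\nu$ in $L^2(0,\pi)$. By \eqref{t2},
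\begin{equation}\label{twist}
(u_l,y\varphi)=\frac{B\Phi_l}2\Big(\int_0^\pi g_l'\varphi'+O(l)\Big)\qquad\forall\varphi\in\mathcal T .
\end{equation}

\emph{Step 1: the nodal intervals.} Let $\varphi$ be smooth, with compact support $J$ in a nodal interval of $w$. By \eqref{conv}, $l|u_l|$ is bounded away from zero in $J\times[-l,l]$ for small $l$. By \eqref{energy}, $\int l|u_l|\,d|\mu_l|\le C$. Hence $|\mu_l|(J\times[-l,l])$ is bounded, and the equation $u_l=G(f_l-\mu_l)$ gives
$$(u_l,y\varphi)=O(l),\qquad(u_l,y^2\varphi)=O(l^2).$$
From \eqref{twist} and \eqref{t3} we deduce that $\int g'\varphi'=0$ and $\int\nu\varphi=0$. Thus, on each nodal interval, $g$ is affine and $\nu=0$. Since $w'=0$ a.e. in $\{w=0\}$, it follows that
\begin{equation}\label{nu}
\nu w=\nu w'=0\qquad\text{a.e. in }(0,\pi).
\end{equation}

\emph{Step 2: the sign of the reaction.} Let $\chi\in C^\infty([0,\pi])$ with $\chi\ge0$, and let $\phi\in C_c^\infty(0,\pi)$ with $|\phi|\le1$. Consider
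$$\zeta_l:=\chi(x)\big(l\,u_l+\gamma_l\,y\,\phi(x)\big)\in H^2_*(\Omega).$$
On the contact sets $\Omega_\pm$ we have $\pm lu_l\ge l\gamma_l\ge|\gamma_ly\phi|$, so $\pm\zeta_l\ge0$ there. Hence $\langle\mu_l,\zeta_l\rangle\ge0$, that is,
\begin{equation}\label{test}
l(u_l,\chi u_l)+\gamma_l(u_l,y\chi\phi)\le\langle f_l,\zeta_l\rangle .
\end{equation}
By \eqref{conv} and $l\gamma_l\to0$, the right-hand side tends to $\int\chi w\,dF$. By \eqref{consts}, $2\gamma_l\Phi_l\to(1-\alpha)\Lambda^2$. So \eqref{twist} gives
\begin{equation}\label{second}
\gamma_l(u_l,y\chi\phi)\to(1-\alpha)\frac{B\Lambda^2}4\int_0^\pi g'(\chi\phi)' .
\end{equation}

\emph{Step 3: the localized energy.} For every $u\in H^2_*(\Omega)$,
$$(u,\chi u)=\int_\Omega\Big[\chi\,Q(u)+(u_{xx}+\sigma u_{yy})(2\chi'u_x+\chi''u)+2(1-\sigma)\chi'u_{xy}u_y\Big].$$
We take $u=u_l$ and multiply by $l$. In the last two terms we replace the factors $u,u_x,u_y$ by $w_l/l$, $w_l'/l$, $\theta_l/l$. By \eqref{approx}, the error is at most $Cl^2\|u_l\|^2\le Cl$. Using \eqref{coerc} and the identity $\int_{-l}^l(u_{xx}+\sigma u_{yy})\,dy=Aw_l''+\sigma\nu_l$, we obtain
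\begin{align*}
l(u_l,\chi u_l)\ge{}&\int_0^\pi\chi\big(A(w_l'')^2+B(\theta_l')^2\big)+\int_0^\pi(Aw_l''+\sigma\nu_l)(2\chi'w_l'+\chi''w_l)\\
&+B\int_0^\pi\chi'\theta_l'\theta_l-Cl .
\end{align*}
The first integral is weakly lower semicontinuous. The other two converge by \eqref{conv}, and the contribution of $\nu$ vanishes by \eqref{nu}. Since $\theta=\Phi_\infty g/2$, we conclude that
\begin{equation}\label{first}
\liminf\, l(u_l,\chi u_l)\ge A\int_0^\pi w''(\chi w)''+\alpha\,\frac{B\Lambda^2}4\int_0^\pi g'(\chi g)' .
\end{equation}
We insert \eqref{second} and \eqref{first} in \eqref{test}, and then let $\phi\to g/t$ in $H^1_0(0,\pi)$. This proves \eqref{local} for smooth $\chi\ge0$. The general case follows by density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with (ii). In the situation of Proposition \ref{compact}, if $t>0$ then Proposition \ref{oneD} gives $\alpha t^2+(1-\alpha)t\le1$. Hence $t\le1$. Since $g_l\to g$ uniformly and the sequences were arbitrary, $\limsup\cW(l,\gamma)/\Phi(\gamma)\le1$.

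For the lower bound we apply Proposition \ref{stagger} with $\xi=\xi_0$, $z=z_0$ and $\tau=\tau_0\Lambda/\Phi$, where $\Phi=\Phi(\gamma)$. We have $\tau\ge\tau_0$ and $l\tau\to0$. By \eqref{s0} and \eqref{consts}, $s\tau=\Lambda^2/\Phi=\Phi+2\gamma$, so that $\gamma/\tau\le s/2$. The assumptions are therefore satisfied, and
$$\frac{2(s\tau-\gamma)}{1+\tau^2/\tau_0^2}=\frac{2(\Phi+\gamma)}{1+(\Phi+2\gamma)/\Phi}=\Phi .$$

The upper bound in (i) follows from \eqref{apriori}. By \eqref{G0}, $\cW\ge\cG_0\ge l/C$ for small $l$. By (ii), there is $\varepsilon>0$ such that $\cW\ge\Phi(\gamma)/2$ whenever $l\le\varepsilon$ and $l\gamma\le\varepsilon$. If instead $l\gamma>\varepsilon$, then $1/(1+\gamma)<l/\varepsilon$. In both cases the lower bound in (i) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rigid}]
We apply Proposition \ref{compact}. By Theorem \ref{main} we have $t=1$. Hence $\kappa=B\Lambda^2/4$ and equality holds in Proposition \ref{oneD}. With \eqref{conv}, this gives (i), (ii) and the first claim in (iii).

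Since $z_0$ is a simple zero of $w$ and $w_l\to w$ in $C^1$, the function $w_l$ vanishes at some $z_l\to z_0$. By \eqref{approx},
$$u_l(z_l+lx,ly)=\frac{w_l(z_l+lx)}l+y\,\theta_l(z_l+lx)+O(\sqrt l)\ \to\ w'(z_0)\,x+\theta(z_0)\,y .$$
It remains to recall that $w'(z_0)=-\Lambda/(2\tau_0)$ and $\theta(z_0)=\Phi_\infty/2$.
\end{proof}

Comparing Proposition \ref{stagger} with Remark \ref{symm}, we reach a practical conclusion:
\begin{center}
\emph{stops on opposite edges should face each other, since a misalignment of the order\\ of the width can multiply the worst-case gap by a factor of order $1/l$.}
\end{center}

\section{A worst-case problem for one-sided obstacles}\label{one}

The stops of Section \ref{stops} act as a lever, one pushing down and the other pushing up. We now show that, when the plate is pushed in one direction only, the sharp amplification factor is two. We write $r^+=\max\{r,0\}$.

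\begin{thm}\label{onesided}
\emph{(i)} For every $l>0$, we have $\cW_1(l,\gamma)>\cG_0(l)$ for all sufficiently small $\gamma>0$.

\emph{(ii)} As $l\to0$, uniformly with respect to $\gamma>0$,
$$\frac{\cW_1(l,\gamma)}{\cG_0(l)}=1+\Big(1-\frac\gamma{\gamma_*}\Big)^++o(1).$$
This value is asymptotically attained by the load $\delta_{(\pi/2,l)}$ and a single stop at $(\pi/2,-l)$.
\end{thm}

We first prove the upper bound in a slightly more general form.

\begin{prop}\label{onesign}
Let $l\to0$ along a sequence, with $(1-\gamma_l/\gamma_*)^+\to\rho$. Let $f_l\in\cF$ and $\Psi_l\in\cO(\gamma_l)$, and assume that for each $l$ one of the two contact sets is empty. Then $\limsup\cG^\infty_{f_l,\Psi_l}/\cG_0\le1+\rho$.
\end{prop}

\begin{proof}
We pass to subsequences freely. After a change of sign, $u_l=G(f_l-\mu_l)$ with $\mu_l\ge0$ and $u_l\ge\gamma_l$ on the support of $\mu_l$. Let $U_l:=G\mu_l$. By \eqref{embed},
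$$\frac{\gamma_l}{\sqrt{\gamma_*}}\|U_l\|\le\gamma_l\|\mu_l\|_{\mathcal M}\le\langle\mu_l,u_l\rangle=(Gf_l,U_l)-\|U_l\|^2\le\sqrt{\gamma_*}\,\|U_l\|-\|U_l\|^2 .$$
Hence $\|U_l\|\le\sqrt{\gamma_*}\,(1-\gamma_l/\gamma_*)^+$. By \eqref{gstar} and \eqref{coerc}, $U_l$ has a profile whose first component $W$ satisfies $\|AW''\|_2^2\le\rho^2\pi^3/48$.

Consider the nonnegative concave functions
$$N_l(x):=\int K_x(\xi)\,d\mu_l(\xi,\eta).$$
Formula \eqref{t1}, with $v=U_l$ and $\varphi=\sin$, shows that $\int(1+\frac\sigma2\eta^2)\sin\xi\,d\mu_l\le C$. Since $K_x(\xi)\le C\sin\xi$, the $N_l$ are uniformly bounded. By concavity, a subsequence converges in $L^2(0,\pi)$ to some $N$. For $\varphi\in\mathcal T$ we have $|\varphi''(\xi)|\le C\sin\xi$, so
$$(U_l,\widehat\varphi)=\int\varphi(\xi)\,d\mu_l+O(l^2)=-\int_0^\pi N_l\varphi''+O(l^2).$$
Comparing with \eqref{t1}, we find $N=-AW''$. Each $N_l$ lies above the tent function with the same maximum point and the same height, whence $\|N_l\|_2^2\ge\frac\pi3\|N_l\|_\infty^2$. Therefore
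$$\limsup\|N_l\|_\infty\le\rho\,\pi/4 .$$

Let the maximal gap be attained at $x_l$, with $x_l\to\bar x$. If $0<\bar x<\pi$, then \eqref{repr} and \eqref{G2} give
$$\cG^\infty_{f_l,\Psi_l}\le(1+o(1))\frac{2l}B\Big(\frac\pi4+N_l(x_l)\Big)\le(1+\rho+o(1))\frac{\pi l}{2B}.$$
If $\bar x\in\{0,\pi\}$, then \eqref{repr} and \eqref{G1} give
$$\cG^\infty_{f_l,\Psi_l}\le\frac{4l}B\big(k(x_l)+N_l(x_l)\big)\le(2\rho+o(1))\frac{\pi l}{2B}.$$
Since $2\rho\le1+\rho$, the claim follows from \eqref{G0}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{onesided}]
Let $P=(\xi,\eta)$ with $0<\xi<\pi$, and let $P'=(\xi,-\eta)$. Take $f=\delta_P$, $\OO=\{P'\}$, $\psi_+=\gamma$ and $\psi_-=-\infty$. By Lemma \ref{reaction} and \eqref{repr},
$$u_{f,\Psi}=G_P-R\,G_{P'},\qquad R=\frac{(G_P(P')-\gamma)^+}{G_{P'}(P')},\qquad\cG_{f,\Psi}(x)=2(1+R)\,\Gamma_x(P).$$

To prove (i), choose $x$ and $P$ with $2|\Gamma_x(P)|=\cG_0$. By \cite[Theorem 2.2]{BF2}, for every $l>0$ one has $G_p(q)>0$ for all $p,q\in(0,\pi)\times[-l,l]$. So $R>0$ for small $\gamma$.

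To prove (ii), choose $x=\pi/2$ and $P=(\pi/2,l)$. By \eqref{gstar}, $R=(1-\gamma/\gamma_*)^++o(1)$ uniformly in $\gamma$. By \eqref{G2} and \eqref{G0}, $2\Gamma_x(P)/\cG_0\to1$. This gives the lower bound. The upper bound follows by applying Proposition \ref{onesign} to arbitrary sequences.
\end{proof}

Proposition \ref{onesign} applies whenever $\OO$ is a single point, so the two stops in Theorem \ref{main} cannot be replaced by one. It also applies when the clearance is so large that the plate cannot touch both obstacles at once.

\begin{cor}\label{large}
If $l\to0$ and $\gamma/\gamma_*\to r\in(1/16,+\infty]$, then $\cW(l,\gamma)/\cG_0(l)\to\max\{1,2-r\}$.
\end{cor}

\begin{proof}
By Theorem \ref{onesided} and Proposition \ref{onesign}, it suffices to exclude a sequence of displacements $u_l$ whose two contact sets are both nonempty. Let $(w,\theta)$ be a profile of such a sequence. By \eqref{conv} and \eqref{gstar},
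$$\min\{\max w,\ \max(-w)\}\ge r\,\frac{\pi^3}{48A}.$$
Up to a sign, $\|w\|_\infty=w(\xi)$ for some $\xi$. From \eqref{energy} and \eqref{coerc} we get $A\|w''\|_2^2\le w(\xi)$. By \eqref{K}, this means that $\|Aw''+\frac12K_\xi\|_2\le\frac12\|K_\xi\|_2$. Hence, for $x\le\xi$,
$$-Aw(x)=A\int_0^\pi K_xw''\le\frac12\Big(\|K_x\|_2\|K_\xi\|_2-\int_0^\pi K_xK_\xi\Big)=\frac{x(\pi-\xi)(\xi-x)^2}{12\pi}\le\frac1{16}\cdot\frac{\pi^3}{48},$$
where we used $\int_0^\pi K_xK_\xi=x(\pi-\xi)\big(\pi^2-x^2-(\pi-\xi)^2\big)/(6\pi)$. By symmetry the same bound holds for $x\ge\xi$. This contradicts $r>1/16$.
\end{proof}

In the remaining range $\gamma/\gamma_*\to r\in(0,1/16]$, Theorem \ref{main}(i) shows that $\cW/\cG_0$ is of order $1/r$. We have not determined the sharp constant there.

\end{document}
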